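# A Short Correctness Proof for Learning Multivariate Regression Chain Graphs under Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the constraint based algorithm of Sonntag and Peña (2012) for multivariate regression chain graphs. We give a simpler proof that, under faithfulness, it returns a chain graph in the correct Markov equivalence class, with the unique minimal set of bidirected edges. The original proof traces arrowheads back to the rules that placed them. We show that this case analysis can be dropped, because the soundness of the rules does the same work.

**Keywords:** Multivariate Regression Chain Graph, Structure Learning, Orientation Rules, Perfect Ordering

## 1 Introduction

Multivariate regression chain graphs (CGs) go back to Cox and Wermuth (1993). They extend directed acyclic graphs (DAGs) with bidirected edges. Sonntag and Peña (2012) adapted the PC algorithm (Spirtes et al., 1993; Meek, 1995) to them. Their main result (Theorems 3 and 4) says that, given a distribution faithful to a CG $G$, the algorithm returns a CG that is Markov equivalent to $G$ and has the unique minimal set of bidirected edges of the class.

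The difficulty is to show that the edges left undirected by the orientation rules can be oriented safely. The original proof rests on the following property of the graph that the rules produce:

$$\text{if } A\circ\!\!\to B-C, \text{ then } A\to C. \tag{$*$}$$

Their Lemma 6 proves it by asking which of four rules placed the arrowhead at $B$, and two of the four cases restart the argument on another triple. Meek (1995, Lemma 1) for DAGs and Ali et al. (2005, Lemma 4.1) for ancestral graphs also go through the rules one by one, using a minimal counterexample. The later CG algorithm of Javidian and Valtorta (2018) relies on the original proof for this phase.

Our proof does not need $(*)$. We group the nodes by connectivity through undirected edges, allowing that arrowheads might occur inside a group. We overwrite all edges inside the groups according to a perfect ordering, and check that the result is a CG equivalent to $G$. The last phase of the algorithm requires such a check anyway. But a perfect ordering can start at any node, while the rules only place arrowheads shared by the whole class. Hence there was no arrowhead to overwrite.

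Several ingredients come from earlier work.

- For DAGs with background knowledge, the groups are the *buckets* of Perković (2020). Lemma 4(b) below corresponds to the restrictive property of Guo and Perković (2022), and Wienöbst et al. (2021, 2023) orient chordal buckets separately.
- Andersson et al. (1997) and Andersson and Perlman (2006) erase arrowheads and reorient perfectly in order to study essential graphs, which are defined from the equivalence class rather than by rules.
- The local steps in Lemma 4 and the facts on chordal graphs appear in Meek (1995). Cycles are shortened much as in Ali et al. (2005). Lemmas 2 and 3 are the routine part of the original proof, and we prove them again.

Our contribution is to combine these ideas so that the rule-by-rule analysis disappears.

Section 2 fixes the notation and states the two standard results that we cite. Section 3 contains the algorithm and the proof. Sections 4 and 5 discuss consequences and a remaining question.

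## 2 Preliminaries

Graphs have a finite node set $V$ and at most one edge between two distinct nodes. An edge is undirected ($A-B$), directed ($A\to B$) or bidirected ($A\leftrightarrow B$). We write $A\circ\!\!\to B$ for "$A\to B$ or $A\leftrightarrow B$", and $pa_G(B)$ for the set of nodes $A$ with $A\to B$ in $G$.

An interior node $B$ of a path is a *collider* if the path contains $A\circ\!\!\to B\leftarrow\!\!\circ\, C$, and a *non-collider* otherwise. A path $(A,B,C)$ with $A$ and $C$ non-adjacent is an *unshielded triple*. It is an *unshielded collider* if $B$ is a collider on it.

A path or cycle is *descending* if it has the form $V_1\circ\!\!\to V_2\circ\!\!\to\cdots$. A descending cycle with at least one directed edge is *semi-directed*. A *CG* is a graph with no undirected edges and no semi-directed cycles.

A *shortcut* of a semi-directed cycle is an edge $A\to C$ where $A,B,C$ are consecutive on the cycle. A shortest semi-directed cycle has no shortcut. Indeed, in a cycle of length three we have $C\circ\!\!\to A$, and in a longer one we could skip $B$.

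The *rank* $r(A)$ of a node in a CG is the number of nodes with a descending path to $A$, including $A$. If $A\circ\!\!\to B$, then $r(A)\le r(B)$. If $A\to B$, the inequality is strict, because there is no descending path from $B$ to $A$. Hence, for adjacent nodes of a CG,

$$A\circ\!\!\to B \iff r(A)\le r(B). \tag{1}$$

A set $Z$ *blocks* a path if some non-collider on it is in $Z$, or some collider on it is outside $Z$ and has no directed path into $Z$. For disjoint sets $X,Y,Z$, we write $X\perp_G Y\mid Z$ if $Z$ blocks every path between $X$ and $Y$ in $G$. These statements form the set $I(G)$. The *Markov equivalence class* $[G]$ consists of the CGs $G'$ with $I(G')=I(G)$. A distribution $p$ is *faithful* to $G$ if its conditional independences $X\perp_p Y\mid Z$ are exactly those in $I(G)$.

An undirected graph is *chordal* if each cycle of length at least four has a chord. A *clique* is a maximal set of pairwise adjacent nodes. A *clique tree* is a tree on the cliques in which those containing any given node form a subtree. An ordering of the nodes is *perfect* if the earlier neighbours of each node are pairwise adjacent.

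We cite two results, both of which the original proof also uses.

- **Equivalence criterion** (Wermuth and Sadeghi, 2012, Theorem 1). Two CGs with the same adjacencies and the same unshielded colliders are Markov equivalent.
- **Clique trees** (Gavril, 1974). Every chordal graph has a clique tree. For a disconnected graph, the trees of its components may be linked arbitrarily.

**Lemma 1.** *Root a clique tree of a chordal graph. List the cliques by non-decreasing distance from the root, and order the nodes by the first clique containing them, breaking ties arbitrarily. This ordering is perfect. Moreover, any prescribed node comes first in some perfect ordering.*

*Proof.* The first clique $t(A)$ containing $A$ is the top of the subtree of cliques containing $A$. Let $A$ be an earlier neighbour of $B$, and walk to the root from a clique containing both. We meet $t(B)$ no later than $t(A)$, so $A\in t(B)$. Thus all earlier neighbours of $B$ lie in one clique. To put a given node first, choose a root containing it and break the tie in its favour. □

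## 3 Learning algorithm

Algorithm 1 restates the algorithm of Sonntag and Peña with their line numbers. Since cliques can overlap, line 13 makes explicit that a node is placed according to its first clique. All choices left open are arbitrary.

> **Algorithm 1.** The input is a distribution $p$ faithful to an unknown CG $G$.
>
> **1.** Start with the complete undirected graph $H$ on $V$.
>
> **2–7.** For $l=0,\dots,|V|-2$, repeat the following as long as possible. Find an ordered pair $A,B$ of nodes adjacent in $H$, and a set $S$ of $l$ neighbours of $A$ other than $B$, with $A\perp_p B\mid S$. Record $S_{AB}=S_{BA}=S$ and delete the edge between $A$ and $B$.
>
> **8.** Apply rule 0 until it adds nothing.
>
> **9.** Apply rules 1–3 until they add nothing.
>
> **10.** Form the graph $H_u$ on $V$ from the undirected edges of $H$.
>
> **11–13.** Take a rooted clique tree of $H_u$ and order the nodes as in Lemma 1.
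>
> **14–15.** Direct each undirected edge from its earlier to its later end, and return $H$.

We give the rules in words. Each adds one arrowhead to an existing edge and leaves the other end unchanged, so a directed edge can become bidirected.

- **Rule 0.** If $(A,B,C)$ is unshielded and $B\notin S_{AC}$, make $C\circ\!\!\to B$.
- **Rule 1.** If $(A,B,C)$ is unshielded, $B\in S_{AC}$ and $A\circ\!\!\to B$, make $B\circ\!\!\to C$.
- **Rule 2.** If $A\circ\!\!\to B\circ\!\!\to C$ and $A$ is adjacent to $C$, make $A\circ\!\!\to C$.
- **Rule 3.** If $(B,A,C)$ is unshielded, $A\in S_{BC}$, $B\circ\!\!\to D\leftarrow\!\!\circ\, C$ and $A$ is adjacent to $D$, make $A\circ\!\!\to D$.

**Lemma 2.** *Lines 1–7 recover the adjacencies of $G$. An unshielded triple $(A,B,C)$ is a collider in $G$ iff $B\notin S_{AC}$.*

*Proof.* Adjacent nodes cannot be separated, so no edge of $G$ is deleted. Let $A$ and $B$ be non-adjacent in $G$, with $r(B)\le r(A)$. We claim that $Z=pa_G(A)$ blocks every path from $A$ to $B$.

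A path starting with $A\leftarrow X$ is blocked at $X$. On a path starting with $A\circ\!\!\to X$, take the maximal stretch $X\to\cdots\to Y$, possibly with $Y=X$. Either $Y$ is adjacent to $A$ or $r(Y)>r(A)$, so $Y\ne B$. By maximality, $Y$ is a collider. Its rank is at least $r(A)$, which exceeds every rank in $Z$, so the path is blocked at $Y$.

The nodes of $Z$ remain neighbours of $A$ in $H$. Hence the edge between $A$ and $B$ is deleted by the end of round $l=|Z|$. The second statement holds because $S_{AC}$ blocks the path $(A,B,C)$. □

From now on, $E$ denotes the graph $H$ after line 9.

**Lemma 3 (soundness).** *Every arrowhead of $E$ occurs in every member of $[G]$. Moreover, $E$ and $G$ have the same unshielded colliders.*

*Proof.* Let $G'\in[G]$. Since $p$ is faithful to $G'$, Lemma 2 applies to it and justifies rule 0. Suppose that the arrowheads placed so far occur in $G'$. In rule 1, $B$ is a non-collider in $G'$, so $B\to C$. In rule 2, the ranks in $G'$ satisfy $r(A)\le r(B)\le r(C)$. In rule 3, $G'$ has $A\to B$ or $A\to C$, so $r(A)<r(D)$. By (1), the new arrowhead occurs in $G'$ as well.

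In particular, each unshielded collider of $E$ is one of $G$. Rule 0 gives the converse. □

Thus the condition on the separating set in rules 1 and 3 holds for every unshielded triple that is not a collider in $E$.

**Definition 1.** A *bucket* is a connected component of $H_u$. An edge of $E$, of any type, is *inner* if its ends lie in the same bucket, and *outer* otherwise. Let $K$ be the undirected graph on $V$ formed by the inner edges with any arrowheads erased. For an ordering $<$ of $V$, let $E_<$ be obtained from $E$ by replacing each inner edge with a directed edge from its earlier to its later end.

**Lemma 4.** *The following hold in $E$.*

*(a) If $A\circ\!\!\to B-C$, then $A\to C$ or $A-C$.*

*(b) If $A\circ\!\!\to B$ is outer, then $A\to C$ for every other node $C$ in the bucket of $B$.*

*(c) Both edges of an unshielded collider are outer.*

*Proof.* (a) The nodes $A$ and $C$ are adjacent, or else rule 1 would apply to $B-C$. Their edge has no arrowhead at $A$, or else rule 2 would apply to $B-C$.

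(b) Apply (a) along an undirected path from $B$ to $C$. The undirected alternative never occurs, because $A$ is outside the bucket.

(c) Let $A\circ\!\!\to B\leftarrow\!\!\circ\, D$ be unshielded, and suppose $B-C$. By (a), each of $A$ and $D$ is joined to $C$ by an edge that is undirected or directed into $C$. If both edges were undirected, rule 3 would apply to $B-C$. If only one were, say $A\to C-D$, then (a) would make $A$ and $D$ adjacent. So $A\to C\leftarrow D$. Continuing along undirected edges, every node in the bucket of $B$ is a collider between $A$ and $D$. Hence that bucket contains neither $A$ nor $D$. □

**Lemma 5.** *$E$ has no semi-directed cycle.*

*Proof.* Otherwise, take a shortest one. By Lemma 3 it is descending in the CG $G$, so all its edges are bidirected in $G$. Choose consecutive nodes with $A\circ\!\!\to B\to C$ in $E$. Then $B$ is a collider between $A$ and $C$ in $G$ but not in $E$, so $A$ and $C$ are adjacent by Lemma 3. Rule 2 gives $A\circ\!\!\to C$. If also $C\circ\!\!\to A$, rule 2 would give $C\circ\!\!\to B$, contrary to $B\to C$. So $A\to C$ is a shortcut, a contradiction. □

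**Lemma 6.** *$K$ is chordal, and $E_<\in[G]$ for every perfect ordering $<$ of $K$.*

*Proof.* A chordless cycle of length at least four in $K$ lies in one bucket, so it is also chordless in $G$. By (1), a node of largest rank on it forms an unshielded collider with its two neighbours. This contradicts Lemmas 3 and 4(c). So $K$ is chordal.

The graph $E_<$ has no undirected edges. Suppose it has a semi-directed cycle, and take a shortest one. The cycle has an inner edge by Lemma 5, and an outer edge because inner edges follow $<$. So some outer edge $A\circ\!\!\to B$ on it is followed by an inner edge $B\to C$. Lemma 4(b) gives an outer edge $A\to C$, which is a shortcut. This contradiction shows that $E_<$ is a CG.

An unshielded collider of $E_<$ cannot have two inner edges, because $<$ is perfect. It cannot have exactly one, because Lemma 4(b) would make its ends adjacent. So in $E_<$, as in $E$, unshielded colliders use only outer edges, and on those edges the two graphs agree. Hence $E_<$, $E$ and $G$ have the same adjacencies and unshielded colliders, and the equivalence criterion gives $E_<\in[G]$. □

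**Theorem 1.** *In every run of Algorithm 1, $H_u$ is chordal, so lines 11–14 can be carried out. The output $H$ is a CG with $I(H)=I(G)$.*

*Proof.* Let $B$ be any node. By Lemmas 6 and 1, $K$ has a perfect ordering $<$ starting with $B$. Then $E_<$ is a member of $[G]$ in which no inner edge has an arrowhead at $B$. By Lemma 3, no inner edge has an arrowhead at $B$ in $E$ either.

Since $B$ was arbitrary, all inner edges of $E$ are undirected, that is, $H_u=K$. So $H_u$ is chordal, and lines 11–13 produce a perfect ordering $\prec$ of $K$ by Lemma 1. The output is $E_\prec$, which lies in $[G]$ by Lemma 6. □

**Theorem 2.** *The bidirected edges of the output $H$ are exactly those shared by all members of $[G]$. They form the unique inclusion-minimal set of bidirected edges among the members of the class.*

*Proof.* Line 14 creates no bidirected edge. So each bidirected edge of $H$ is in $E$, and hence in every member of $[G]$ by Lemma 3. By Theorem 1, $H$ is itself a member. □

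## 4 Conclusion

Theorems 1 and 2 are Theorems 3 and 4 of Sonntag and Peña (2012), for every choice of separating sets, rule order, clique tree and ties. The recursive case analysis of their Lemma 6 is replaced by the local observations of Lemma 4 and the first paragraph of the proof of Theorem 1. After soundness, we never ask how an arrowhead arose, and rules 1 and 3 are invoked only once each. Two uses of a shortcut replace their analysis of cycles by length and by the origin of the edges.

Three other known results follow at once.

1. Every Markov equivalence class has a unique minimal set of bidirected edges (their Theorem 1). To see this, run the algorithm with $\perp_G$ in place of $\perp_p$.
2. Property $(*)$ holds. Every edge with an arrowhead is now known to be outer, so Lemma 4(b) applies.
3. $E$ has exactly the arrowheads shared by all members of $[G]$. If an edge of $E$ lacks an arrowhead at $B$, it also lacks it in $E_<$ for a perfect ordering starting with $B$. When $G$ is a DAG, so is each such $E_<$, and we recover the completeness theorem of Meek (1995, Theorem 3).

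## 5 Further Work

The same use of soundness might shorten the proof of arrowhead completeness for ancestral graphs (Ali et al., 2005). Markov equivalence there also depends on certain shielded colliders, so Lemmas 4(c) and 6 would have to take discriminating paths into account. We have not carried this out.
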